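\documentclass{llncs}

\usepackage{amsmath,amssymb}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\wt}[1]{\|#1\|}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\spc}{\mathrm{sp}}

\begin{document}
\title{Newman's theorem as a complete principle\\ for Frege proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dowek has shown that Newman's theorem is a cut elimination theorem for
a logic in which all propositions are atomic. We prove a converse: this
theorem has the strength of cuts on arbitrary propositional formulas.
We state it for a single cut, in a finite rewrite system on constants,
with at most two rules per constant and local confluence diagrams of
side at most two. Sets of clauses of polylogarithmic width have
quasi-polynomial Frege refutations if and only if they reduce to this
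statement, at quasi-polynomial size, by decision trees of
polylogarithmic height. For $N$ constants and every large enough fixed
$D$, the shortest Frege proofs of depth $D$ of the statement have size
$\exp(N^{\Theta(1/D)})$. When the rules are given by circuits, the
associated search problem is complete for the total search problems of
the theory $U^1_2$, and so is hard for PLS, PPA and PPP.
\end{abstract}

This note measures the strength of Newman's theorem \cite{Newman},
which says that a terminating and locally confluent rewrite system is
confluent.

In \cite{Dowek}, Dowek obtains this theorem by eliminating cuts in the
atomic fragment of asymmetric deduction modulo. His algorithm takes a
proof modulo a terminating system, and either produces a cut free proof
or stops on a local peak that cannot be joined. He then treats
connectors in a second layer, with Gentzen's method. An atomic cut
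expresses nothing more than transitivity, so one may expect the first
layer to be much weaker than the second. One may also expect the
offending peak to be found by a simple descent along the termination
ordering, that is, by local search.

We show how little room there is for such improvements. Already for one
atomic cut, and for diagrams with at most two steps on each side,
Newman's theorem simulates Frege systems, or equivalently the
propositional sequent calculus with arbitrary cuts
\cite{CookReckhow,Krajicek}. For this special case of the theorem, we
prove that
\begin{itemize}
\item a Frege refutation of size $S$ of clauses of width $w \geq 2$
turns into a rewrite system with $S^{O(1)}$ constants, where each rule
depends on at most $w$ truth values and each peak without a diagram
exhibits a false clause, and a converse holds up to a quasi-polynomial
(proposition \ref{main}),
\item for $N$ constants, the shortest proofs of depth $D$ have size
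$\exp(N^{\Theta(1/D)})$, for $D$ between a constant and a constant
multiple of $\log N / \log\log N$ (proposition \ref{depth}), and
\item when the rules are given by circuits, finding a peak without a
diagram is complete for the class of search problems associated with
Frege systems (proposition \ref{search}).
\end{itemize}
In particular, this search problem is not a polynomial local search
problem unless PLS contains both PPA and PPP. The size of the diagrams
is optimal: with one step on each side, the problem is solved by
looking at four peaks.

Earlier quantitative work on confluence, such as that of Ketema and
Simonsen \cite{KetemaSimonsen}, bounds the length of valleys. We know
of no earlier lower bound on propositional proofs of Newman's theorem,
or on its search problem. The closest results are in bounded
arithmetic. Beckmann and Buss \cite{BB17} proved that finding an error
in a Frege proof of a contradiction is complete for the total search
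problems of $U^1_2$, and Thapen \cite{Thapen} described this class by a
game on quantified Boolean formulas and showed that it corresponds to
Frege proofs. Some of the local improvement principles of
\cite{KNT,BB14}, which concern repeated relabellings of a graph, are
complete too. What is new here is that a standard theorem of rewriting,
whose statement mentions neither formulas nor computations, has the
same strength.

The question trees we use are the strategies of the game of Pudl\'ak
and Buss \cite{PudlakBuss}. Reading a formula as a deterministic
program that runs from left to right is classical, and proofs about
such programs are studied by Buss, Das and Knop \cite{BDK}. The
transfer of proofs along decision tree reductions is standard
\cite{BOM,BFI}.

\section{Newman's theorem for one cut}

We consider rewrite systems whose terms are constants, written $0, 1,
\ldots, N-1$. The notation $x \ra y, z$ stands for the two rules $x \ra
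y$ and $x \ra z$, which may coincide, and $x \ra^{\leq 2} y$ means that
$x$ rewrites to $y$ in at most two steps. Logarithms are in base two.

\begin{definition}[Instance]
An {\em instance} of size $N \geq 3$ is a rewrite system formed with
rules
$$x \ra f_0(x), f_1(x) \qquad (2 \leq x < N)$$
where $f_0(x) < x$ and $f_1(x) < x$, and such that the constant $t =
N-1$ verifies $t \ra^{\leq 2} 0$ and $t \ra^{\leq 2} 1$.

A constant $x \geq 2$ is {\em closed} if there is a $y$ such that
$f_0(x) \ra^{\leq 2} y$ and $f_1(x) \ra^{\leq 2} y$. Otherwise it is
{\em open}.
\end{definition}

Modulo an instance, the calculus of \cite{Dowek} has a proof with one
cut
$$\frac{\overline{P(0) \vdash P(t), P(1)} \qquad
        \overline{P(0), P(t) \vdash P(1)}}
       {P(0) \vdash P(1)}~(P(t))~\mbox{Cut}$$
and this sequent has no cut free proof, since $0$ and $1$ are distinct
normal forms.

\begin{proposition}[Newman]
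\label{newman}
Every instance has an open constant.
\end{proposition}

\begin{proof}
An instance terminates and is not confluent. Hence it is not locally
confluent: for some $x$, the constants $f_0(x)$ and $f_1(x)$ have no
common reduct. \qed
\end{proof}

The proof reduction algorithm of \cite[definition 2]{Dowek}, run on the
proof above, stops on such an $x$. We ask for less, as the reducts of
an open constant may have a distant common reduct. This only
strengthens the lower bounds, and it makes solutions easy to check:
whether $x$ is open depends on the rules of at most seven constants.

\begin{remark}
Suppose that diagrams are required to have at most one step on each
side. Try to fill the peak between $0$ and $1$ with a two by two grid
of such diagrams, allowing empty steps. The attempt must fail, so a
peak without a diagram is found after looking at four peaks at most.

Suppose instead that we shorten one side of the cut. Call $x$ {\em
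near} if it rewrites to one normal form $a$ in one step and to the
other in at most two. If $x$ is near and closed, its other reduct $y$
verifies $y \ra^{\leq 2} a$. Thus $y \neq 1-a$ and $y \ra 1-a$, so $y$
is near too. When $t$ is near, an open constant is therefore found by
local search.
\end{remark}

\section{From derivations to one cut}

We first show that the single cut of an instance can hold a whole
equational argument, in which each intermediate equation may be used
many times.

Let $T$ be a finite, totally ordered set whose first two elements are
$\bot$ and $\top$. Let $s$ be a function mapping every other element of
$T$ to a smaller one.

\begin{definition}[Derivation]
A {\em derivation} is a finite sequence of {\em lines}. Each line
states an equation $A \approx B$ between elements of $T$, and is one of
the following.
\begin{itemize}
\item An {\em axiom}: in this case $B = s(A)$.
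\item A {\em hypothesis}: there is no condition.
\item A {\em chain} of length $m \geq 0$: the line comes with elements
$A = C_m, \ldots, C_0 = B$ and, for each $j < m$, with the name of an
earlier line, its {\em premise}, stating either $C_{j+1} \approx C_j$
or $C_j \approx C_{j+1}$, and an indication of which.
\end{itemize}
\end{definition}

\begin{proposition}
\label{onecut}
Consider a derivation whose last line states $\bot \approx \top$ and
whose chains have length at most $M$. There is an instance, whose
constants are the elements of $T$ and $6(M+1)$ constants for each line,
in which every open constant belongs to a hypothesis.

The order of the constants depends only on $M$, the order of $T$ and
the order of the lines. The rules of $A \in T$ are $A \ra s(A), s(A)$,
and the rules of the constants of a line are read off from this line
alone.
\end{proposition}

\begin{proof}
Each line has blocks numbered $M, \ldots, 0$, and each block has six
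constants $u, v, v', l, r, z$. We order the constants by listing first
$T$, so that $\bot = 0$ and $\top = 1$, and then the lines, their
blocks and their constants in the order just given. A constant for
which we give no rule below has the rules $x \ra 0, 0$. These constants
are closed, and so are those of $T \setminus \{\bot,\top\}$.

Say that a block {\em displays} $A \approx B$ if $z \ra l \ra A$ and $z
\ra r \ra B$. We arrange that block $0$ of each line displays the
equation of this line.

The {\em simple block} for $A \approx B$ has the rules
$$l \ra A, A \qquad r \ra B, B \qquad z \ra l, r$$
Its constants $l$ and $r$ are closed, and $z$ is closed when $B = A$ or
$B = s(A)$. For an axiom or a hypothesis, block $0$ is the simple block
for its equation.

For a chain $A = C_m, \ldots, C_0 = B$, block $j$ will display $A
\approx C_j$. Block $m$ is the simple block for $A \approx A$. Let $j <
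m$, and let $z_1$ and $l_1$ be the constants $z$ and $l$ of block
$j+1$. Let $z_2$ be the constant $z$ of block $0$ of the premise
relating $C_{j+1}$ and $C_j$, and let $y$ be the constant $l$ or $r$ of
this block which is on the side of $C_j$. We have
$$z_1 \ra l_1 \ra A \qquad z_1 \ra^{2} C_{j+1} \la^{2} z_2 \qquad
  z_2 \ra y \ra C_j$$
Here are the rules of block $j$, each with the diagram showing that its
constant is closed.
$$\begin{array}{l@{\qquad\qquad}l}
u \ra z_1, z_2 & z_1 \ra^{2} C_{j+1} \la^{2} z_2\\
v \ra u, l_1   & u \ra z_1 \ra l_1\\
v' \ra u, y    & u \ra z_2 \ra y\\
l \ra v, A     & v \ra l_1 \ra A\\
r \ra v', C_j  & v' \ra y \ra C_j\\
z \ra l, r     & l \ra v \ra u \la v' \la r
\end{array}$$
This block displays $A \approx C_j$.

All rules go from a constant to a smaller one. The greatest constant is
the constant $z$ of block $0$ of the last line, and it rewrites in two
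steps to $0$ and to $1$. So the system is an instance, and only the
constant $z$ of block $0$ of a hypothesis can be open. \qed
\end{proof}

\section{From arbitrary cuts to derivations}

A derivation uses only reflexivity, symmetry and transitivity. It has
no rule for contexts and no reasoning by cases. We now show that both
can be recovered when $s$ is a function evaluating propositions.

{\em Propositions} are built from a finite set of atoms and from the
truth values $\bot$ and $\top$, with the connectors $\wedge$, $\vee$
and $\Rightarrow$. We write $\circ$ for any connector and, in
propositions, $\neg A$ for $A \Rightarrow \bot$. Each atom $p$ has a
positive integer {\em weight} $\wt{p}$. A truth value has weight $1$,
and $\wt{A \circ B} = \wt{A} + \wt{B} + 1$. Each atom also has a {\em
definition} $\delta(p)$, which is a truth value or a connector applied
to two atoms or truth values. We assume that $\wt{\delta(p)} < \wt{p}$.

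\begin{definition}[Evaluation]
The function $s$ is defined on the propositions other than truth values
by $s(p) = \delta(p)$, by $s(A \circ B) = s(A) \circ B$ if $A$ is not a
truth value, and by
$$\begin{array}{l@{\qquad}l@{\qquad}l}
s(\top \wedge B) = B & s(\top \vee B) = \top & s(\top \Rightarrow B) = B\\
s(\bot \wedge B) = \bot & s(\bot \vee B) = B & s(\bot \Rightarrow B) = \top
\end{array}$$
\end{definition}

This function decreases the weight. {\em Positions} in a proposition
are words on $0$ (left) and $1$ (right). When the subproposition $A$ of
$C$ at position $\pi$ is not a truth value, we write $s_\pi(C)$ for the
result of replacing this occurrence of $A$ by $s(A)$.

\begin{definition}[Question tree]
A {\em question tree} is a finite binary tree with an atom at each
inner node. If the node $\tau$ carries $p$, the edges to its children
$\tau 0$ and $\tau 1$ carry the literals $\neg p$ and $p$.

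A {\em conflict} at a leaf is a set of at most three occurrences of
literals on the branch to this leaf, of one of two kinds:
\begin{itemize}
\item the literals $p$ and $\neg p$, or
\item a literal on $p$ and one on each atom of $\delta(p)$, whose
conjunction becomes unsatisfiable when $p$ is replaced by $\delta(p)$.
\end{itemize}
\end{definition}

An inner node is a cut on the proposition that $p$ abbreviates. Fix a
question tree, and suppose that a conflict has been {\em selected} at
some of its leaves.

With each node $\tau$ we associate the conjunction $K_\tau$ of its
literals and a disjunction $W_\tau$ of cases that remain to be treated.
At the root, they are $\top$ and $\bot$. If $\tau$ carries $p$, then
$$K_{\tau 0} = \neg p \wedge K_\tau \qquad K_{\tau 1} = p \wedge K_\tau
\qquad W_{\tau 0} = W_\tau \qquad W_{\tau 1} = K_{\tau 0} \vee W_\tau$$
At a leaf with a selected conflict, let $Y_1, \ldots, Y_k$ be the
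literals of the branch, from the root down. We sort them into two
conjunctions. Let $X_k = U_k = \top$. If $Y_i$ is in the conflict, let
$X_{i-1} = Y_i \wedge X_i$ and $U_{i-1} = U_i$. Otherwise, let $X_{i-1}
= X_i$ and $U_{i-1} = Y_i \wedge U_i$.

A {\em base} is a finite set $\BB$ of propositions that contains the
truth values and all the $K_\tau$, $W_\tau$, $X_i$ and $U_i$, and that
is closed under $s$ and under taking subpropositions. Given a base, let
$$\BB_0 = \BB \qquad
\BB_{i+1} = \BB_i \cup \{A \circ B \mid A, B \in \BB_i\} \qquad T = \BB_7$$
We order $T$ by weight, with $\bot$ and $\top$ first.

\begin{proposition}
\label{closure}
The set $\BB_i$ is closed under taking subpropositions, and under
$s_\pi$ for all positions $\pi$ of length at most $i$.
\end{proposition}

\begin{proof}
By induction on $i$. Closure under subpropositions is immediate. Let $C
\in \BB_{i+1}$. If $C$ is an atom, then $C$ and $s(C)$ are in $\BB$. If
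$C = A \circ B$, then $A$ and $B$ are in $\BB_i$. A step at the root
gives $s(A) \circ B$, or $B$, or a truth value. Any other step is a
step in $A$ or in $B$ at a position of length at most $i$. \qed
\end{proof}

A {\em scheme} is a proposition built from variables $\xi_1, \ldots,
\xi_5$ and truth values, whose positions have length at most $7$. There
are finitely many schemes. If $\varphi$ is a scheme and $\bar B \in
\BB^5$, then $\varphi(\bar B) \in T$.

\begin{proposition}
\label{derivation}
There is a derivation formed with the following lines, in this order.
\begin{enumerate}
\item The axioms $C \approx s(C)$, for $C \in T \setminus
\{\bot,\top\}$.
\item The {\em context lines} $(C,\pi)$, stating $C \approx s_\pi(C)$,
for $C \in T$ and $\pi$ of length at most $7$ such that $s_\pi(C)$ is
defined, by increasing weight of $C$.
\item The {\em identity lines} $(\varphi,\psi,\bar B)$, stating
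$\varphi(\bar B) \approx \psi(\bar B)$, for tautologically equivalent
schemes $\varphi$ and $\psi$ and $\bar B \in \BB^5$, by increasing
total weight of $\bar B$.
\item The {\em tree lines} $(\tau)$, stating $K_\tau \vee W_\tau
\approx W_\tau$, for the nodes $\tau$, by decreasing distance to the
root.
\item A line stating $\bot \approx \top$.
\end{enumerate}
Its hypotheses are the tree lines of the leaves without a selected
conflict. The length of its chains is bounded by the height of the tree
plus an absolute constant.
\end{proposition}

\begin{proof}
We give the chain of each line. By proposition \ref{closure}, all the
propositions that occur are in $T$.

\medskip\noindent{\em Context lines.}
Let $C' = s_\pi(C)$. If $\pi = 0^i$, then $C' = s(C)$ and the chain is
one axiom. Otherwise $\pi = 0^i 1 \pi'$. At position $0^i$, the
propositions $C$ and $C'$ have subpropositions $A \circ B$ and $A \circ
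B'$, with $B' = s_{\pi'}(B)$, and $s$ acts on $C$ and $C'$ by acting on
these. There are three cases.
\begin{itemize}
\item If $A$ is not a truth value, they become $s(A) \circ B$ and $s(A)
\circ B'$. Then $s(C) \approx s(C')$ is the line $(s(C),\pi)$.
\item If $A$ is a truth value and they become $B$ and $B'$, then $s(C)
\approx s(C')$ is the line $(s(C), 0^i\pi')$.
\item Otherwise they become the same truth value, and $s(C) = s(C')$.
\end{itemize}
We take the chain $C \approx s(C) \approx s(C') \approx C'$, without
the middle link in the last case. The outer links are axioms, and the
middle one is an earlier line because $\wt{s(C)} < \wt{C}$.

\medskip\noindent{\em Identity lines.}
If all the $B_i$ are truth values, $\varphi(\bar B)$ and $\psi(\bar B)$
contain no atom and have bounded size. Iterating $s$ takes both to the
same truth value, and this gives a chain of axioms of bounded length.

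Otherwise, let $B_i$ be the first one that is not a truth value, and
let $\bar B'$ be $\bar B$ with $B_i$ replaced by $s(B_i)$. One context
line for each occurrence of $\xi_i$ in $\varphi$ leads from
$\varphi(\bar B)$ to $\varphi(\bar B')$. The earlier line
$(\varphi,\psi,\bar B')$ leads to $\psi(\bar B')$. One context line for
each occurrence of $\xi_i$ in $\psi$, used backwards, leads to
$\psi(\bar B)$.

\medskip\noindent{\em Inner nodes.}
If $\tau$ carries $p$, we take the chain
$$K_\tau \vee W_\tau ~\approx~ K_{\tau 1} \vee (K_{\tau 0} \vee W_\tau)
~\approx~ K_{\tau 0} \vee W_\tau ~\approx~ W_\tau$$
The first link is an identity line with arguments $p$, $K_\tau$ and
$W_\tau$ (unused arguments are set to $\top$). The other two are the
lines $(\tau 1)$ and $(\tau 0)$.

\medskip\noindent{\em Leaves with a selected conflict.}
Let $K_0 = \top$ and $K_i = Y_i \wedge K_{i-1}$ be the conjunctions
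along the branch, so that $K_k = K_\tau$, and let
$$G_i = (X_i \wedge (U_i \wedge K_i)) \vee W_\tau$$
The equation $K_\tau \vee W_\tau \approx G_k$ is an identity line. So
is each $G_i \approx G_{i-1}$, with arguments $Y_i$, $X_i$, $U_i$,
$K_{i-1}$ and $W_\tau$, because it only moves the conjunct $Y_i$. In
$G_0$, the proposition $X_0$ is the conjunction of the conflict, and
its atoms are at positions of length at most $6$.

For a conflict of the first kind, let $G = G_0$. For one of the second
kind, a context line leads from $G_0$ to the proposition $G$ in which
the occurrence of $p$ in $X_0$ is replaced by $\delta(p)$. In both
cases $G = (X \wedge (U_0 \wedge \top)) \vee W_\tau$, where $X$ is
unsatisfiable and has at most two atoms. Hence $G \approx W_\tau$ is an
identity line, whose arguments are these atoms, $U_0$ and $W_\tau$.
This ends the chain.

\medskip\noindent{\em Last line.}
The line of the root states $\top \vee \bot \approx \bot$, and $\top
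\vee \bot \approx \top$ is an axiom. \qed
\end{proof}

\section{Completeness for Frege proofs}

We fix a Frege system, that is, a finite, sound and implicationally
complete set of schematic rules, for {\em formulas} built from
variables with $\bot$, $\neg$ and $\vee$. In formulas, the other
connectors are abbreviations. A {\em refutation} of a set of clauses
$F$ is a sequence of formulas ending with $\bot$, each of which is a
clause of $F$ or follows by a rule from earlier ones. Its {\em size} is
its number of symbols. Its {\em depth} is the greatest number of
alternations of $\vee$ and $\neg$ on a branch of one of its formulas.
Another choice of rules changes sizes polynomially and depths by an
additive constant \cite{CookReckhow,Krajicek}. Clauses have no repeated
literal, and the {\em width} of a clause is its number of literals.

\begin{definition}[Reduction]
A {\em reduction} of $F$, of size $N$ and height $d$, gives for each $2
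\leq x < N$ a decision tree of height at most $d$ on the variables of
$F$, whose leaves are labelled with values for $f_0(x)$ and $f_1(x)$.
We require that, for every valuation $\alpha$,
\begin{itemize}
\item the rules selected by $\alpha$ form an instance, and
\item if $x$ is open in this instance, then the answers on the branch
followed by $\alpha$ in the tree of $x$ falsify a clause of $F$.
\end{itemize}
\end{definition}

A reduction thus proves that $F$ is unsatisfiable, by one application
of proposition \ref{newman}.

\begin{proposition}
\label{lower}
If a set of clauses of width at most $w$, where $w \geq 2$, has a
refutation of size $S$, then it has a reduction of size $S^{O(1)}$ and
height $w$.
\end{proposition}

\begin{proof}
{\em The atoms.}
We take an atom $[A]$ for each subformula $A$ of the refutation, with
weight three times the size of $A$. Given a valuation $\alpha$, let
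$$\delta([A \vee B]) = [A] \vee [B] \quad~
\delta([\neg A]) = \neg [A] \quad~
\delta([\bot]) = \bot \quad~
\delta([x]) = \alpha(x)$$
Only the definitions of the atoms $[x]$, for $x$ a variable, depend on
$\alpha$.

\medskip\noindent{\em The tree.}
We ask the formulas of the refutation in order, until one is answered
false. If none is, the answer to the last one, $\bot$, is a conflict.

Suppose that the formula answered false is the conclusion of a rule,
applied with a substitution $\sigma$. Its premises have been answered
true. We ask $\sigma\theta$ for the boundedly many subformulas $\theta$
of the rule. Each resulting leaf has a conflict of the first kind, or
one on an atom $[\sigma\theta]$ where $\theta$ is not a variable.
Indeed, the answers would otherwise give a valuation of the rule making
its premises true and its conclusion false.

Suppose that the formula answered false is a clause. We go down through
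this clause, asking the immediate subformulas of each disjunction and
negation, and we stop as soon as the answers contradict the truth table
of one of them. This adds a number of nodes linear in the size of the
clause. One branch is not stopped, and its answers make all the
literals of the clause false. We call its end a {\em clause leaf}.

The tree has $O(S)$ nodes and does not depend on $\alpha$. At the
leaves other than clause leaves, we select a conflict that does not
depend on $\alpha$. At a clause leaf, we read the values under $\alpha$
of all the variables of the clause. If the clause is true, some answer
on an atom $[x]$ differs from $\alpha(x)$, and we select the first such
conflict. If it is false, we select none.

\medskip\noindent{\em The base.}
Let $\Red(A)$ be the set of propositions, other than truth values,
obtained from $A$ by zero or more applications of $s$, with any
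valuation at each step. An element of $\Red(A \circ B)$ is in $\Red(B)$
or has the form $A' \circ B$, where $A'$ is in $\Red(A)$ or is a truth
value. An element of $\Red(p)$ is $p$ or is in $\Red(\delta(p))$, which
is empty if $\delta(p)$ depends on $\alpha$. By induction on the
weight, $\Red(A)$ has at most $2\wt{A}$ elements.

Let $\mathcal{S}$ be the set of the subpropositions of the atoms, of
their definitions, of the $K_\tau$ and $W_\tau$, and of the $X_i$ and
$U_i$ for all leaves and all choices of at most three literals. It has
$S^{O(1)}$ elements, each of weight $S^{O(1)}$. Let $\BB$ consist of
the truth values and of the sets $\Red(A)$, for $A \in \mathcal{S}$. It
is closed under $s$. It is closed under subpropositions, by the
description of $\Red$ above and induction on the weight. So $\BB$ is a
base for every $\alpha$, and it has $S^{O(1)}$ elements.

\medskip\noindent{\em The reduction.}
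We apply propositions \ref{derivation} and \ref{onecut}. The set $T$,
the names of the lines and their orders do not depend on $\alpha$, so
we get a fixed ordered set of $S^{O(1)}$ constants.

Computing $s$ once requires at most one value of $\alpha$. The rules of
an element of $T$, an axiom and an identity line therefore depend on at
most one value. A context line depends on at most two, because when
$\pi$ is not of the form $0^i$, the propositions $C$ and $s_\pi(C)$
have the same leftmost leaf. The line of a clause leaf depends on the
variables of its clause, and the other lines on no variable. This gives
decision trees of height at most $w$.

An open constant belongs to a hypothesis, hence to a clause leaf whose
clause is false, and its decision tree has read all the variables of
this clause. \qed
\end{proof}

For the converse, we write the negation of proposition \ref{newman} as
a set of clauses $\NN_N$. For each $2 \leq x < N$ and each $i$, we take
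$\lceil \log N \rceil$ variables, and $f_i(x)$ is the number they write,
modulo $x$. The condition on $t$ in the definition of an instance, and
each condition ``$x$ is closed'', is tested by a decision tree that
reads the rules of at most seven constants. The set $\NN_N$ contains
the negation of each rejecting branch of these tests. It has $N^{O(1)}$
clauses, of width $O(\log N)$.

\begin{proposition}
\label{upper}
If $b \geq 2$ and $b^h \geq N$, then $\NN_N$ has a refutation of size
$N^{O(bh)}$ and depth $O(h)$.
\end{proposition}

\begin{proof}
Put $f_i(0) = 0$ and $f_i(1) = 1$, and let $E^i_{x,y}$ be a disjunctive
normal form expressing $f_i(x) = y$. We express that $b^k$ iterations
of $f_0$ take $x$ to $y$ by
$$R^0_{x,y} = E^0_{x,y} \qquad\quad
R^{k+1}_{x,y} = \bigvee_{x = z_0, z_1, \ldots, z_b = y} ~
\bigwedge_{j < b} R^k_{z_j,z_{j+1}}$$
For $k \leq h$, these formulas have size $N^{O(bh)}$ and depth $O(h)$.
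We derive, for $k = 0, \ldots, h$ in turn and for all indices,
\begin{enumerate}
\item[(a)] $\bigvee_y R^k_{x,y}$, and $\neg R^k_{x,y} \vee \neg
R^k_{x,y'}$ for $y \neq y'$,
\item[(b)] $R^k_{0,0}$, $R^k_{1,1}$, and $\neg R^k_{x,y}$ for $y >
\max(1, x - b^k)$,
\item[(c)] $(R^k_{x,y} \wedge E^0_{x,x'} \wedge E^0_{y,y'}) \Rightarrow
R^k_{x',y'}$.
\end{enumerate}
For $k = 0$, these are tautologies in $O(\log N)$ variables. We pass
from $k$ to $k+1$ by case analysis on one or two sequences $z_0,
\ldots, z_b$. For (a), we choose the $z_j$ one after the other, and
compare two sequences term by term. For (b), we use the constant
sequences, and the fact that a sequence violating the bound has a step
violating the bound for $k$. For (c), we take the sequence of the
$f_0(z_j)$ and apply (c) to each step.

Let $V_x = R^h_{x,1}$. By (a) and (b), we have $\neg V_0$ and $V_1$,
and exactly one of $R^h_{x,0}$ and $R^h_{x,1}$ holds. Then (c), with $y
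= y' \in \{0,1\}$, gives the case $i = 0$ of
$$E^i_{x,x'} \Rightarrow (V_x \Leftrightarrow V_{x'}) \eqno (*)$$
We derive the case $i = 1$ for increasing $x$. It is trivial for $x <
2$. For $x \geq 2$, we reason by cases on the branches of the test that
$x$ is closed. The rejecting branches are excluded by $\NN_N$. An
accepting branch gives a common reduct of $f_0(x)$ and $f_1(x)$,
reached by steps from constants smaller than $x$. By $(*)$, the formula
$V$ has the same value at $f_1(x)$, at this reduct, at $f_0(x)$ and at
$x$. Finally, a case analysis on the test for $t$ gives $V_0
\Leftrightarrow V_1$, a contradiction.

Each of these derivations has $N^{O(b)}$ formulas, and these are
combinations, of constant depth and of size $N^{O(b)}$, of variables
and of formulas $E$ and $R$. There are $(h+1) N^{O(1)}$ derivations,
and the bounds follow. \qed
\end{proof}

\begin{proposition}
\label{transfer}
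If $F$ has a reduction of size $N$ and height $d$, and $\NN_N$ has a
refutation of size $S$ and depth $D$, then $F$ has a refutation of size
$(2^d N S)^{O(1)}$ and depth $D + O(1)$.
\end{proposition}

\begin{proof}
In the refutation, replace each bit of $f_i(x)$ by the disjunction of
the branches of the tree of $x$ on which this bit is $1$. It remains to
derive from $F$ the image $C^*$ of each clause $C$ of $\NN_N$.

The clause $C$ concerns at most seven constants. Running their trees
one after the other gives a tree of height at most $7d$. Each of its
branches $\beta$ decides all the disjunctions substituted in $C$. If it
makes $C^*$ true, we derive $\beta \Rightarrow C^*$ by evaluation.
Otherwise, the test from which $C$ comes rejects under every valuation
extending $\beta$. By definition of a reduction, this is not the test
for $t$. So it is the test that some $x$ is closed, $\beta$ falsifies a
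clause of $F$, and we derive $\neg \beta$ from this clause. A case
analysis on $\beta$ gives $C^*$, in constant depth and size $(2^d
N)^{O(1)}$. \qed
\end{proof}

Propositions \ref{lower}, \ref{transfer} and \ref{upper}, the last one
with $b = 2$ and $h = \lceil \log N \rceil$, give the announced
equivalence.

\begin{proposition}[Main proposition]
\label{main}
Let $F$ be a set of clauses of width at most $w$, where $w \geq 2$.
\begin{enumerate}
\item If $F$ has a refutation of size $S$, it has a reduction of size
$S^{O(1)}$ and height $w$.
\item If $F$ has a reduction of size $N$ and height $d$, it has a
refutation of size $2^{O(d + \log^2 N)}$.
\end{enumerate}
In particular, sets of clauses $F_n$ of width $(\log n)^{O(1)}$ have
refutations of size $2^{(\log n)^{O(1)}}$ if and only if they have
reductions of size $2^{(\log n)^{O(1)}}$ and height $(\log n)^{O(1)}$.
\end{proposition}

\section{Proofs of bounded depth}

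The refutations of proposition \ref{upper} are short only when their
formulas are deep. We show that this cannot be avoided.

For $n$ odd, the Tseitin clauses $\mathcal{T}_n$ have a variable for
each edge of the $n \times n$ torus, and say that each vertex meets an
odd number of true edges. They have width $4$. We use two known
results. First, they have refutations of size $n^{O(1)}$, obtained by
adding up the parity constraints \cite{Urquhart,Krajicek}. Second, by a
theorem of H{\aa}stad \cite{Hastad}, sharpened by H{\aa}stad and Risse
\cite{HastadRisse}, there is an $\eta > 0$ such that, for $n$ large and
$1 \leq D \leq \eta \log n / \log\log n$, their refutations of depth
$D$ have size at least $\exp(n^{\eta/D})$.

\begin{proposition}
\label{depth}
There are constants $c, \varepsilon > 0$ such that, for $N$ large
enough and $c \leq D \leq \varepsilon \log N / \log\log N$, the least
size $S$ of a refutation of $\NN_N$ of depth at most $D$ verifies
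$$\exp(N^{\varepsilon/D}) \leq S \leq \exp(N^{c/D})$$
\end{proposition}

\begin{proof}
We take $\varepsilon \leq 1 \leq c$. The bound on $D$ gives
$N^{\varepsilon/D} \geq \log N$.

By proposition \ref{lower}, there is an $a$ such that $\mathcal{T}_n$
has a reduction of height $4$ and size at most $n^a$, for $n$ large.
Choose an odd $n$ between $N^{1/(2a)}$ and $N^{1/a}$. Inserting
constants with the rules $x \ra 0,0$ just below $t$, we get a reduction
of size exactly $N$. By proposition \ref{transfer}, for some constant
$c_1$, the set $\mathcal{T}_n$ has a refutation of size at most
$(NS)^{c_1}$ and depth at most $c_1 D$. If $\varepsilon$ is small
enough, H{\aa}stad's theorem applies and gives
$$c_1 \ln (NS) \geq N^{\gamma/D} \qquad \mbox{where } \gamma =
\eta/(2ac_1)$$
If also $\varepsilon \leq \gamma/2$, the right hand side is at least
$N^{\varepsilon/D} \log N$. Hence, for $N$ large, $\ln S \geq 2
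N^{\varepsilon/D} - \ln N \geq N^{\varepsilon/D}$.

For the upper bound, let the depth in proposition \ref{upper} be at
most $c_2 h$. Take $c \geq c_2$, $h = \lfloor D/c_2 \rfloor$ and $b =
\lceil N^{1/h} \rceil$. Then $\ln S = O(bh \log N)$, where $b \leq 2
N^{2c_2/D}$ and $h \log N = O(\log^2 N)$. As $\log N \leq N^{1/D}$,
this is at most $N^{c/D}$ for $c = 2c_2+3$ and $N$ large. \qed
\end{proof}

\section{Finding the peak}

We turn to algorithms. A search problem {\em reduces} to another one if
polynomial time functions translate inputs of the first to inputs of
the second, and translate any solution back, given the original input.

\begin{definition}
An input of the problem {\sc Newman} is a number $N$ in binary and two
circuits computing $f_0(x)$ and $f_1(x)$, whose values are read modulo
$x$. If these rules form an instance, a solution is an open constant.
Otherwise, any answer is accepted.
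\end{definition}

Solutions exist by proposition \ref{newman}, and can be checked in
polynomial time. We compare {\sc Newman} with the following problem,
{\sc Local-QBF}. Its input is a time bound $n$ in unary and a machine
that asks an oracle for the truth values of closed prenex quantified
Boolean formulas. A solution is a run of the machine, for at most $n$
steps and until it halts or the time is over, whose replies are locally
consistent. This means that equal questions get equal replies, that a
formula without quantifiers gets its true value, and that when
$\forall x\,\Phi(x)$ (resp.\ $\exists x\,\Phi(x)$), $\Phi(0)$ and
$\Phi(1)$ are all asked, the first reply is the conjunction (resp.\
disjunction) of the other two.

This is the problem {\sc Local}-$\Gamma_{\mathrm{TQBF}}$ of
\cite{Thapen}. There, an inconsistency counts only if the machine
outputs it, which makes no difference since the machine can look
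through its replies. Thapen proves that all problems of PLS, PPA and
PPP reduce to it, and that it is equivalent to the Frege consistency
problem \cite[sections 5 and 9]{Thapen}. The latter is complete for the
NP search problems that are provably total in $U^1_2$ \cite{BB17}.

\begin{proposition}
\label{search}
The problems {\sc Newman} and {\sc Local-QBF} reduce to each other.
\end{proposition}

\begin{proof}
Consider an input of {\sc Local-QBF}. We code formulas so that
replacing a variable by a truth value does not increase the length. The
atoms are the closed prenex formulas of length at most $n$. Let $q(p)$
be the number of quantifiers of $p$, and $\wt{p} = 4^{q(p)+1}$. The
definition of $\forall x\,\Phi(x)$ is $\Phi(0) \wedge \Phi(1)$, that of
$\exists x\,\Phi(x)$ is $\Phi(0) \vee \Phi(1)$, and that of a formula
without quantifiers is its truth value.

The runs of the machine form a question tree of height at most $n$. The
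solutions are its leaves without a conflict. At every other leaf, we
select the first conflict, which can be found in polynomial time.

To get a base, let $|A|$ be the number of symbols of $A$, an atom
counting for one, and put
$$\spc(\bot) = \spc(\top) = 1 \qquad \spc(p) = 2q(p)+1$$
$$\spc(A \circ B) = \max(\spc(A) + |B| + 1, \spc(B))$$
By induction on $A$, we have $|A| \leq \spc(A) \leq |A| + 2n$ and
$\spc(s(A)) \leq \spc(A)$. Passing to a subproposition does not
increase $\spc$. The propositions $K_\tau$, $W_\tau$, $X_i$ and $U_i$
have $O(n^2)$ symbols. Hence, for a large enough constant $c$, the set
$\BB = \{A \mid \spc(A) \leq c n^2\}$ is a base.

We apply propositions \ref{derivation} and \ref{onecut}. The elements
of $T$ and the names of the lines are strings of polynomial length that
can be recognized in polynomial time. Weights have polynomially many
bits. The equation and the chain of a line are computed from its name
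in polynomial time, by following the proof of proposition
\ref{derivation}.

We code $\bot$ and $\top$ by $0$ and $1$, and the other constants by
greater numbers, made of fields of fixed polynomial lengths. From the
most significant one, these fields give the group of the constant ($T$
or one of the five groups of lines), the quantity by which this group
is ordered, the name, and, for a line, the rank of the block in the
list $M, \ldots, 0$ and the place in the block. Then all rules decrease
the code. We take for $N-1$ the greatest code, and give the rules $x
\ra 0,0$ to the numbers that code nothing, which makes them closed.
Circuits for $f_0$ and $f_1$ can now be built in polynomial time. An
open constant contains the name of a hypothesis, that is, a run without
a conflict.

For the other reduction, it suffices, by the results quoted above, that
$U^1_2$ proves proposition \ref{newman}. Put $f_0(0) = 0$, $f_0(1) =
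1$, $g(x,0) = x$ and $g(x,i+1) = f_0(g(x,i))$. This is a recursion with
values bounded by $N$. The theory $U^1_2$ defines such functions, and
proves their equations and induction for bounded formulas that mention
them \cite[chapters 9 and 10]{Buss}. By induction on $i$, we have
$g(0,i) = 0$, $g(1,i) = 1$, $g(x,i) \leq \max(1,x-i)$ and $g(f_0(x),i)
= f_0(g(x,i))$. Hence $g(f_0(x),N) = g(x,N)$. If all constants are
closed, induction on $x$ gives $g(f_1(x),N) = g(x,N)$, as for $(*)$
above. Then $0 = g(t,N) = 1$. \qed
\end{proof}

\begin{corollary}
The problem {\sc Newman} is complete for the NP search problems
provably total in $U^1_2$. Every problem of PLS, PPA or PPP reduces to
it. If it is in PLS, then PLS contains PPA and PPP.
\end{corollary}

\section*{Conclusion}

In asymmetric deduction modulo, Newman's method removes the atomic cuts
and Gentzen's method the others. In proof complexity, the first of
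these two layers already has the strength of propositional reasoning
with arbitrary cuts, for clauses of polylogarithmic width and up to a
quasi-polynomial. One cut, two rules per constant and diagrams of side
two are enough.

The remaining gap is between the polynomial of proposition \ref{lower}
and the bound $N^{O(\log N)}$ given by proposition \ref{upper}. We do
not know whether $\NN_N$ has Frege refutations of polynomial size.

\end{document}
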